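# Differentially Private Densest Subgraph from a Single Noisy Core

Claude

*Autonomous unpublished manuscript*

## Abstract

The densest subgraph problem asks for a vertex set that spans as many edges per vertex as possible. Farhadi, Hajiaghayi, and Shi showed that an $\epsilon$-differentially private algorithm can find a 2-approximation in linear time, with additive error $O(\frac1\epsilon\log^{2.5}n\log\frac1\sigma)$ and failure probability $\sigma$. Their proof interleaves private prefix sums, sparse-vector tests, and bucketed degrees.

We give a short, self-contained proof of their theorem. Our algorithm draws a noisy degree threshold for each vertex, once, and then runs ordinary peeling with exact degrees. Privacy holds because the effect of an edge on the surviving set can be undone by moving the thresholds of its two endpoints. The proof also lowers the additive error to $O(\frac1\epsilon\log\frac n\sigma)$, and the linear time bound holds on every execution.

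## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices and $m$ edges. The *density* of a nonempty set $S\subseteq V$ is $d_G(S)=|E_G(S)|/|S|$, where $E_G(S)$ consists of the edges with both ends in $S$. The *densest subgraph problem*, a basic step in community detection, is to find a set of maximum density. We write $\mathrm{OPT}$ for this maximum. The problem can be solved exactly by maximum flow [12], and within a factor of 2 in linear time by repeatedly deleting a vertex of minimum degree [2].

When edges record confidential relationships, the reported set should reveal little about any one of them. Call two graphs on the same public vertex set *neighboring* if one is obtained from the other by adding an edge.

**Definition 1.1 (Differential privacy [8]).** A randomized algorithm $\mathsf{Alg}$ is *$\epsilon$-DP* if
$$\Pr[\mathsf{Alg}(G)\in U]\le e^\epsilon\Pr[\mathsf{Alg}(G')\in U]$$
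for all neighboring $G,G'$ and all sets $U$ of outputs.

Farhadi, Hajiaghayi, and Shi [10] proved that both the factor 2 and the linear running time survive this requirement, at the price of a polylogarithmic additive error. Most of their work goes into keeping the degrees private while vertices are deleted. This suggests a question.

> *Can peeling be made private without adding any noise while it runs?*

### 1.1 Our Results and Contributions

We show that it can, and obtain the main theorem of [10] in a stronger form. As in [10], an arithmetic operation or a sample from the symmetric geometric distribution costs unit time.

**Theorem 1.2 (Private densest subgraph in linear time).** *Let $\epsilon>0$ and $\sigma\in(0,1)$, and put*
$$\beta:=\frac4\epsilon\ln\frac{2(n+2)}{\sigma}.$$
*There is an $\epsilon$-DP algorithm that always runs in time $O(n+m)$ and outputs a nonempty set $S^*\subseteq V$ and a number $d^*$ such that, with probability at least $1-\sigma$,*
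$$\mathrm{OPT}/2-2\beta\le d_G(S^*)\le \mathrm{OPT}\qquad\text{and}\qquad |d^*-d_G(S^*)|\le\beta .$$

In [10], both error terms are $O(\frac1\epsilon\log^{2.5}n\log\frac1\sigma)$. That bound presupposes that $\sigma$ is bounded away from 1 (see Appendix B). For such $\sigma$ we have $\beta=O(\frac1\epsilon\log n\log\frac1\sigma)$, so Theorem 1.2 implies it. Our proof invokes no outside result, not even a composition theorem. We do not revisit the separate lower bound of [10].

### 1.2 Technical Highlight

**Background on cores.** The *$k$-core* [16] is what remains after repeatedly deleting vertices of degree below $k$. The largest $k$ with a nonempty $k$-core is the *degeneracy* $\kappa$. The $\kappa$-core has density at least $\kappa/2\ge\mathrm{OPT}/2$, and it can be found in linear time [2, 13, 14]. Our algorithm replaces the common threshold $\kappa$ by a random threshold for each vertex, slightly below $\kappa$.

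**Protecting only the final set.** The private peeling algorithms of [4, 5, 10] protect the whole history of deletions. Thresholds drawn once cannot do this. On a graph with a single edge, one endpoint may be deleted in the first round and the other in the second. On the empty graph, nothing is ever deleted in the second round.

However, the history need not be released. The surviving set has a description that does not mention time: it is the largest set in which every vertex meets its threshold. We analyze privacy using only this description.

**Proof techniques.** Fix an outcome $S$ and toggle one edge. For each endpoint, lower its threshold by one if it lies in $S$, and raise it by one otherwise. Two inclusions show that the outcome is still $S$ (Lemma A.1). The adjustment does not depend on the noise, so it is a short translation of the noise vector, and it changes probabilities by a small factor.

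The peeling itself is the classical procedure. Linear time therefore comes without lazy counters, scheduled updates, or rounded degrees.

### 1.3 Additional Related Work

**Private densest subgraph.** Nguyen and Vullikanti [15] gave an $(\epsilon,\delta)$-DP 2-approximation concurrently with [10]. Dhulipala et al. [6] reached the ratio $1+\eta$ under $\epsilon$-DP, and Dinitz et al. [7] reached the ratio 1 under $(\epsilon,\delta)$-DP. All three have polylogarithmic additive error.

**Private cores.** Dhulipala, Li, and Liu [5] (see also [4]) obtained the ratio 2 with additive error $O(\frac1\epsilon\log n)$, even in the local model. They too peel against noisy vertex thresholds. In addition, they draw fresh noise for every surviving vertex in every round, and they prove privacy through a multidimensional sparse-vector theorem. The fast implementation in [5] takes near-linear time and loses a further factor $1+\eta$. We need neither the fresh noise, nor the sparse-vector theorem, nor a separate fast implementation. In return, we work in the central model and release only one core.

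**Closely related work.** Translating the noise by a vector that depends on the output is the *shifting mechanism* of Chandra, Dinitz, Fan, and Zou [1], which generalizes the private minimum $s$-$t$ cut algorithm of [3]. The last step of our privacy proof is their argument [1, Theorem 12], written out for our setting.

Fan and Zou [9] apply this mechanism to densest subgraph, and theirs is the closest work to ours. They choose a private density threshold $\lambda$, draw one noise $z_v$ per vertex, and exactly maximize $|E_G(S)|-\lambda|S|+\sum_{v\in S}z_v$. This gives the ratio 1 with error $O(\frac1\epsilon\log\frac n\sigma)$. It requires a maximum-closure computation, so it does not give the linear-time theorem of [10].

Our outline, namely a private global threshold, one noise per vertex, and a correction at the two endpoints, thus already appears in [9]. Our contribution is to show that such a correction also preserves a core. This lets one peeling pass replace exact optimization.

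Fan and Zou also prove an $\Omega(\frac1\epsilon\log n)$ lower bound on the additive error for every constant ratio and fixed $\epsilon\le1$. For such $\epsilon$ and $n^{-O(1)}\le\sigma\le1/3$, the additive loss in density in Theorem 1.2 is therefore optimal up to a constant factor.

## 2 Preliminaries

### 2.1 Densest Subgraph and Degeneracy

Let $\deg_G(v,S)$ be the number of neighbors of $v$ in $S$. The degeneracy of $G$ is
$$\kappa(G):=\max_{\emptyset\ne S\subseteq V}\ \min_{v\in S}\deg_G(v,S).$$

**Fact 1.** *We have $\kappa(G)\ge\mathrm{OPT}$. If $G,G'$ are neighboring, then $|\kappa(G)-\kappa(G')|\le1$.*

**Proof.** If $S$ is a densest set and $v\in S$, then
$$\deg_G(v,S)=|E_G(S)|-|E_G(S\setminus\{v\})|\ge \mathrm{OPT}\cdot|S|-\mathrm{OPT}\cdot(|S|-1)=\mathrm{OPT}.$$
The second claim holds because one edge changes each $\deg_G(v,S)$ by at most 1. $\square$

### 2.2 Mathematical Tools

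For $\gamma>1$, the symmetric geometric distribution $\mathsf{Geom}(\gamma)$ [11] gives each integer $j$ the probability $\frac{\gamma-1}{\gamma+1}\gamma^{-|j|}$. If $N\sim\mathsf{Geom}(\gamma)$ and $B\ge0$ is an integer, summing the two tails gives
$$\Pr[|N|>B]=\frac{2\gamma}{\gamma+1}\,\gamma^{-(B+1)}\le2\gamma^{-(B+1)}.\tag{1}$$

### 2.3 Building Block: Cores with Vertex Thresholds

**Definition 2.1.** Let $t\in\mathbb Z^V$. A set $S\subseteq V$ is *$t$-stable in $G$* if $\deg_G(v,S)\ge t_v$ for every $v\in S$. The union of all $t$-stable sets is denoted $\mathsf{core}(G,t)$.

Since $\deg_G(v,S)$ can only grow with $S$, a union of $t$-stable sets is $t$-stable. So $\mathsf{core}(G,t)$ is itself $t$-stable and contains every $t$-stable set. It may be empty.

## 3 A Linear-Time Algorithm

### 3.1 Detailed Construction

The algorithm uses $n+2$ noises. The noise $X$ masks the degeneracy, $Y$ masks the final edge count, and the $Z_v$ mask the effect of an edge on the core.

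> **Algorithm 1: Noisy core.**
>
> **Data:** A graph $G=(V,E)$ and parameters $\epsilon,\sigma$. Let $B:=\lfloor\beta\rfloor$.
>
> 1. Draw $X$, $Y$, and $Z_v$ for each $v\in V$, independently from $\mathsf{Geom}(e^{\epsilon/4})$.
> 2. Set $t_v:=\kappa(G)-2B+X+Z_v$ for each $v\in V$.
> 3. Compute $C:=\mathsf{core}(G,t)$ and $c:=|E_G(C)|+Y$.
> 4. Return $(S^*,d^*):=(C,\ c/|C|)$ if $C\neq\emptyset$, and $(S^*,d^*):=(V,0)$ otherwise.

### 3.2 Privacy, Utility, and Running Time Guarantees

Theorem 1.2 is the conjunction of the following three statements, which are proved in Appendix A.

**Theorem 3.1 (Privacy).** *Algorithm 1 is $\epsilon$-DP.*

**Theorem 3.2 (Utility).** *With probability at least $1-\sigma$, we have $\mathrm{OPT}/2-2\beta\le d_G(S^*)\le\mathrm{OPT}$ and $|d^*-d_G(S^*)|\le\beta$.*

**Theorem 3.3 (Running time).** *Given adjacency lists, Algorithm 1 takes $O(n+m)$ time for every value of the noise.*

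## A Deferred Proofs

### A.1 Proof of Differential Privacy

**Lemma A.1 (Shifting a core).** *Let $G$ and $G'$ differ exactly in the edge $\{a,b\}$, which may belong to either graph. Given $S\subseteq V$, define $s\in\mathbb Z^V$ by*
$$s_v:=\begin{cases}-1& v\in\{a,b\}\cap S,\\ +1& v\in\{a,b\}\setminus S,\\ 0&\text{otherwise.}\end{cases}$$
*For every $t\in\mathbb Z^V$, if $\mathsf{core}(G,t)=S$, then $\mathsf{core}(G',t+s)=S$.*

**Proof.** Let $T:=\mathsf{core}(G',t+s)$. The degree of a vertex $v$ into any fixed set differs between $G$ and $G'$ by at most $|s_v|$.

Every $v\in S$ therefore has $\deg_{G'}(v,S)\ge t_v-|s_v|=t_v+s_v$. So $S$ is $(t+s)$-stable in $G'$, and $S\subseteq T$.

For the other inclusion, we check that $T$ is $t$-stable in $G$.

- If $v\in S$, then $\deg_G(v,T)\ge\deg_G(v,S)\ge t_v$, because $S\subseteq T$.
- If $v\in T\setminus S$, then $s_v\ge0$, so $\deg_G(v,T)\ge\deg_{G'}(v,T)-s_v\ge t_v$.

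Hence $T\subseteq\mathsf{core}(G,t)=S$. $\square$

**Proof of Theorem 3.1.** The noise vector $\omega=(X,Y,Z)\in\mathbb Z^{n+2}$ has probability $p(\omega)$ proportional to $e^{-\epsilon\|\omega\|_1/4}$. Let $F_G(\omega)$ be the pair $(C,c)$ computed on input $G$ with noise $\omega$.

Fix neighboring graphs $G,G'$, a set $S\subseteq V$, and an integer $r$. Take $s$ from Lemma A.1 and put
$$\Delta:=\big(\kappa(G)-\kappa(G'),\ \ |E_G(S)|-|E_{G'}(S)|,\ \ s\big).$$
This vector does not depend on $\omega$. By Fact 1, $\|\Delta\|_1\le1+1+2=4$, so $p(\omega)\le e^\epsilon p(\omega+\Delta)$ for all $\omega$.

Suppose that $F_G(\omega)=(S,r)$, and let $t$ be the thresholds of that run. The run on $G'$ with noise $\omega+\Delta$ has thresholds $t+s$, so its core is $S$ by Lemma A.1. Its noisy edge count is $|E_G(S)|+Y=r$. Thus $F_{G'}(\omega+\Delta)=(S,r)$. Since $\omega\mapsto\omega+\Delta$ is injective,
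$$\Pr[F_G=(S,r)]\ \le\ e^\epsilon\!\!\sum_{\omega:\,F_G(\omega)=(S,r)}\!\!p(\omega+\Delta)\ \le\ e^\epsilon\Pr[F_{G'}=(S,r)].$$
Step 4 applies a fixed function to $(C,c)$. Summing over the pairs $(S,r)$ that it maps into a given set $U$ proves the theorem. $\square$

### A.2 Proof of Utility

**Proof of Theorem 3.2.** By (1) and $B+1>\beta$, each noise exceeds $B$ in absolute value with probability at most $2e^{-\epsilon\beta/4}=\sigma/(n+2)$. So with probability at least $1-\sigma$, all $n+2$ noises lie in $[-B,B]$. In that case
$$\kappa(G)-4B\le t_v\le\kappa(G)\qquad\text{for all }v\in V.$$
By the upper bound, a nonempty set attaining $\kappa(G)$ is $t$-stable. Hence $C\ne\emptyset$ and $S^*=C$. By the lower bound, the stability of $C$, and Fact 1,
$$\mathrm{OPT}\ \ge\ d_G(C)=\frac1{2|C|}\sum_{v\in C}\deg_G(v,C)\ \ge\ \frac{\kappa(G)-4B}{2}\ \ge\ \frac{\mathrm{OPT}}2-2\beta.$$
Finally, $|d^*-d_G(C)|=|Y|/|C|\le\beta$. $\square$

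### A.3 Proof of the Running Time

**Proof of Theorem 3.3.** Only the computations of $\mathsf{core}(G,t)$ and $\kappa(G)$ need comment. Both are done by classical peeling [14], which we recall for completeness.

Start with $R=V$. Maintain $\deg_G(v,R)$ for all $v\in R$, along with a queue of those $v\in R$ with $\deg_G(v,R)<t_v$. While the queue is nonempty, delete one of its vertices from $R$ and update that vertex's neighbors. As long as $R\supseteq\mathsf{core}(G,t)$, no vertex of the core is in the queue, so this inclusion persists. At the end $R$ is $t$-stable, and so it equals the core. Each vertex is deleted at most once, at cost $O(1+\deg_G(v,V))$, for a total of $O(n+m)$.

To find $\kappa(G)$, run this procedure in phases $j=1,2,\dots$, with all thresholds equal to $j$ in phase $j$. Each phase continues from the set and degrees left by the previous one. The set $R$ becomes empty in phase $\kappa(G)+1$. The only extra work is one scan of $R$ per phase to fill the queue. A vertex $v$ is scanned in at most $\deg_G(v,V)+1$ phases, so the total is again $O(n+m)$. $\square$

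## B The Range of the Failure Probability

Theorem 1.2 holds for all $\sigma\in(0,1)$. When comparing it with [10], we took $\sigma$ to be bounded away from 1. This convention is needed, because no algorithm achieves error $O(\frac1\epsilon\log^{2.5}n\log\frac1\sigma)$ uniformly as $\sigma\to1$.

To see this, take $\epsilon=1$ and $\sigma=1-1/n$, so that this error is below $1/8$ for large $n$. The graph whose only edge is $\{a,b\}$ has $\mathrm{OPT}=1/2$. On it, with probability at least $1/n$, the output would have density at least $1/8$, and would thus be a set of at most 8 vertices containing $a$ and $b$.

By privacy, the same event would have probability at least $1/(en)$ on the empty graph, for each of the $\binom n2$ pairs $\{a,b\}$. A set of at most 8 vertices contains at most 28 pairs. Hence $\binom n2/(en)\le28$, which is false for large $n$.
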